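\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\learner}{\textnormal{learner}}

\title[Quasi-Sum Mixability and a Lower Bound]{A Topological Criterion for Quasi-Sum Mixability \\ and a Lower Bound for All Quasi-Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When losses are aggregated by a quasi-sum, the Aggregating Algorithm has time-independent regret if the game is mixable for that quasi-sum. Otherwise its guarantee carries a multiplicative factor. We ask how much can be gained by choosing the quasi-sum to suit the game. With two outcomes, mixability can be achieved if and only if the Pareto frontier of the losses is connected. With more outcomes, the gain can almost vanish. For every $K\ge5$ we construct a piecewise linear game with $K$ outcomes in which each binary section can be made mixable, yet every learner loses a factor greater than $K-4$ under every quasi-sum. The plain sum comes arbitrarily close to the factor $K$ in every bounded game. Finally, we determine the smoothness at which this behavior disappears, and we give an arbitrarily small differentiable perturbation of the three-class log-loss which has linear regret under every quasi-sum.
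\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In learning under expert advice, a regret bound that does not grow with time is tied to mixability \citep{vovk1990,vovk1998}. This is usually understood as a condition on the curvature of the loss \citep{hkw1998,erw2012,cw2023}. \citet{cdw2024} observed that it also depends on how losses are accumulated. Their axioms single out the quasi-sums
\begin{align*}
\Q^u_T(x_1,\dots,x_T)=u^{-1}\left(\sum_{t=1}^T u(x_t)\right),
\end{align*}
and their Aggregating Algorithm for quasi-sums (AA-QS), run with $n$ experts and learning rate $\eta$, guarantees
\begin{align}\label{eq:aaqs}
u\big(\Q^u_T(\learner)\big)\le c\,u\big(\Q^u_T(\theta)\big)+\frac c\eta\ln n\qquad\text{for every expert }\theta.
\end{align}
The mixable case is $c=1$. They also show that the constants are optimal once $u$ is fixed. One way to improve \eqref{eq:aaqs} remains, namely to change $u$. In this work we determine how far that leads.

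First, we settle the case of two outcomes. Some quasi-sum makes a binary game mixable if and only if its undominated loss vectors form a connected set (Theorem~\ref{thm:binary}). The loss may be non-convex, non-differentiable and unbounded.

This gives a necessary condition for any number $K$ of outcomes: every binary section of the game must pass the same test. Our main result is that the condition is about as far from sufficient as it could be. We construct games which satisfy it and in which
\begin{align*}
c>K-4\qquad\text{for every quasi-sum and every learner}
\end{align*}
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal}). This is optimal up to the additive constant. In terms of the number of experts, the construction forces any factor below $n$, and the factor $n$ is achieved by following the leader.

Finally, we show that smoothness separates the two behaviors. For the class of games in which our examples lie, a continuous gradient lets $c$ approach $1$ and a Lipschitz gradient lets it reach $1$. No weaker modulus of continuity suffices for the latter, already for three outcomes (Section~\ref{sec:smooth}).

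The closest earlier work is in multiobjective optimization. \citet{li1996} convexifies sufficiently regular Pareto frontiers by raising the objectives to a high power; see \citet{ns2026} for recent work on more general transformations. Theorem~\ref{thm:smooth}(b) is a version of Li's idea. To our knowledge, the criterion without regularity assumptions and the lower bounds that hold for all generators are new.\footnote{A classical relative is the question whether a quasi-concave function has a concave increasing transform \citep{definetti1949,kannai1977}. There the linear structure of the domain is fixed. Here the decision space has none, and $u$ acts on every coordinate of the loss vector.}

\section{A simple introduction to repairing a loss}

Suppose that there are two outcomes, that the learner picks an angle $\gamma\in[0,\pi/2]$, and that its losses on the two outcomes are $\sin\gamma$ and $\cos\gamma$. Let one expert always predict $0$ and another always $\pi/2$. In each round their average loss is $1/2$, whereas nature can make the learner lose at least $1/\sqrt2$. Under the sum, the regret is linear.

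Now aggregate with $u(x)=x^4$. Writing $s=\sin^2\gamma$, the transformed losses are $s^2$ and $(1-s)^2$. This is the square loss, so \eqref{eq:aaqs} holds with $c=1$ and $\eta=2$. The generator has bent the loss curve the other way.

If the loss curve has a corner pointing the wrong way, a smooth generator with positive derivative cannot remove it. A generator with a kink at the right loss level can. With a third outcome, however, the corner can slide through a whole interval of levels as the third loss varies, and a monotone function cannot have a kink at every level.

To turn this picture into a large factor, we must close one escape. A learner who is allowed a factor $c$ may accept a larger third loss, and thereby slide the corner to a place where it does no harm. In Section~\ref{sec:lower} we make the corner slide very slowly, and we place it where $u$ grows most slowly. The third loss is measured by the same $u$, so the learner cannot move the corner far enough.

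\section{Prediction games under quasi-sums}

We use the protocol of \citet{vovk1998} and \citet{cdw2024}. A \emph{game} consists of the following.
\begin{description}
\item[Sample space] A finite set $\Omega=[K]=\{1,\dots,K\}$ with $K\ge2$.
\item[Decision space] A non-empty compact topological space $\Gamma$.
\item[Loss function] A map $\lambda\colon\Omega\times\Gamma\to[0,\infty]$, continuous in its second argument. The game is \emph{bounded} if $\lambda\le B$ for some $B\in(0,\infty)$.
\end{description}
In round $t$ each expert $\theta\in[n]$ announces $\xi_t(\theta)\in\Gamma$, the learner chooses $\gamma_t\in\Gamma$, and nature, having seen $\gamma_t$, chooses $\omega_t\in\Omega$. In particular, the learner has no hidden randomization.

A \emph{generator} is an increasing homeomorphism $u$ of $[0,\infty]$. We write
\begin{align*}
\LL^u_T(\learner)\coloneqq\sum_{t=1}^Tu(\lambda(\omega_t,\gamma_t))=u\big(\Q^u_T(\learner)\big),
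\end{align*}
and likewise $\LL^u_T(\theta)$. Regret and multiplicative factors are measured on this scale, as in \eqref{eq:aaqs}. An integer factor $c$ thus compares the learner with $c$ concatenated copies of the expert's loss sequence.

A \emph{weighting profile} is a decreasing homeomorphism $f\colon[0,\infty]\to[0,1]$. The profiles are exactly the functions $e^{-\eta u}$ with $u$ a generator and $\eta>0$. Let $c(f)$ be the infimum of all $c\ge1$ such that for every distribution $P$ on $\Gamma$ some $\gamma\in\Gamma$ satisfies
\begin{align*}
f(\lambda(\omega,\gamma))\ge\left(\int f(\lambda(\omega,\cdot))\,dP\right)^{c}\qquad\text{for all }\omega.
\end{align*}
By compactness, a finite infimum is attained. The AA-QS satisfies \eqref{eq:aaqs} with $c=c(e^{-\eta u})$ \citep[Theorem 6.3 and Remark 6.4]{cdw2024}; this is Vovk's bound for the loss $u\circ\lambda$.

\begin{definition}[Quasi-Mixability]
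A game is \emph{quasi-mixable} if $c(f)=1$ for some weighting profile $f$.
\end{definition}

Vectors are ordered coordinate-wise, and scalar functions act on them coordinate-wise. The \emph{superprediction set} is the compact set
\begin{align*}
S\coloneqq\{x\in[0,\infty]^K : \lambda(\cdot,\gamma)\le x\text{ for some }\gamma\in\Gamma\},
\end{align*}
and its \emph{frontier} is the set of its minimal elements. Every point of $S$ lies above a point of the frontier. The set $f(S)$ is compact and downward closed in $[0,1]^K$. Hence $c(f)=1$ if and only if $f(S)$ is convex.

\subsection{Obstructions}
The next two lemmas adapt standard arguments which relate regret to the convexity of $S$ (cf.\ \citealp{vovk1998,kv2008}).

\begin{definition}[Obstruction]
Let $u$ be a generator and $c\ge1$. Predictions $\xi(1),\dots,\xi(n)$ with finite losses form a \emph{$(u,c)$-obstruction} if no $\gamma\in\Gamma$ satisfies
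\begin{align}\label{eq:match}
u(\lambda(\omega,\gamma))\le\frac cn\sum_{\theta=1}^nu\big(\lambda(\omega,\xi(\theta))\big)\qquad\text{for all }\omega.
\end{align}
\end{definition}

\begin{lemma}[Obstructions Bind Every Learner]\label{lem:obstruction}
Suppose that $\xi(1),\dots,\xi(n)$ form a $(u,c)$-obstruction. Then $c(e^{-\eta u})>c$ for all $\eta>0$. Moreover, there is $\kappa>0$ such that, if expert $\theta$ always predicts $\xi(\theta)$, nature can force every learner to have
\begin{align}\label{eq:forced}
\LL^u_T(\learner)\ge c\,\min_\theta\LL^u_T(\theta)+\kappa T\qquad\text{for all }T.
\end{align}
\end{lemma}
\begin{proof}
If $c(e^{-\eta u})\le c$, the uniform distribution on the $\xi(\theta)$ yields a $\gamma$ with
\begin{align*}
u(\lambda(\omega,\gamma))\le-\frac c\eta\ln\left(\frac1n\sum_\theta e^{-\eta u(\lambda(\omega,\xi(\theta)))}\right)\qquad\text{for all }\omega.
\end{align*}
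By Jensen's inequality this $\gamma$ satisfies \eqref{eq:match}, a contradiction.

Next, subtract the right side of \eqref{eq:match} from the left side and maximize over $\omega$. This defines a continuous map $\Gamma\to(0,\infty]$, which is bounded below by some $\kappa>0$. Nature plays a maximizing $\omega$ for $\gamma_t$. Summing over $t$ gives $\LL^u_T(\learner)\ge\frac cn\sum_\theta\LL^u_T(\theta)+\kappa T$.
\end{proof}

\begin{lemma}[Bounded Games]\label{lem:bounded}
Consider a bounded game and a generator $u$.
\begin{enumerate}[(a)]
\item Let $c\ge1$. Suppose that for every distribution $P$ on $\Gamma$ some $\gamma$ satisfies
\begin{align}\label{eq:mean}
u(\lambda(\omega,\gamma))\le c\int u(\lambda(\omega,\cdot))\,dP\qquad\text{for all }\omega.
\end{align}
Then $\inf_{\eta>0}c(e^{-\eta u})\le c$.
\item If no two predictions form a $(u,1)$-obstruction, the game is quasi-mixable.
\end{enumerate}
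\end{lemma}
\begin{proof}
Put $U=u(B)$.

(a) For $s\in[0,U]$, convexity gives $e^{-\eta s}\le1-(1-e^{-\eta U})s/U$. Hence
\begin{align*}
-\frac1\eta\ln\int e^{-\eta u(\lambda(\omega,\cdot))}\,dP\ \ge\ \frac{1-e^{-\eta U}}{\eta U}\int u(\lambda(\omega,\cdot))\,dP.
\end{align*}
So $c(e^{-\eta u})\le c\,\eta U/(1-e^{-\eta U})$, which tends to $c$ as $\eta\to0$.

(b) The closed set $u(S)\cap\R^K$ is midpoint convex, hence convex. Thus \eqref{eq:mean} can be met with $c=1$ for every $P$. Any weighting profile which equals $1-u/(2U)$ on $[0,B]$ then has $c(f)=1$.
\end{proof}

For bounded games we obtain a dichotomy. Either some quasi-sum admits time-independent regret, or every quasi-sum has linear regret against two constant experts.

\section{Characterizing quasi-mixability for two outcomes}

A \emph{binary section} of a game is a non-empty subset of $[0,\infty]^2$ obtained from $S$ by fixing all but two coordinates. It is the superprediction set of the binary game that remains when the losses on the other outcomes are capped.

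\begin{definition}[Pairwise Connected Game]
A game is \emph{pairwise connected} if each of its binary sections has a connected frontier.
\end{definition}

\begin{lemma}[Necessity]\label{lem:necessary}
Every quasi-mixable game is pairwise connected.
\end{lemma}
\begin{proof}
Let $f(S)$ be convex, and let $C\subset[0,1]^2$ be the image of a binary section under $f$. Then $C$ is compact, convex and downward closed. The function $s\mapsto\max\{s' : (s,s')\in C\}$ is concave, non-increasing and upper semicontinuous on a compact interval, so it is continuous. To the right of its last maximizer it is strictly decreasing. This part of its graph is connected, and it is the set of maximal points of $C$. Applying $f^{-1}$ gives the frontier of the section.
\end{proof}

For the converse, the difficulty is that the same map must be applied to both axes. Applying $H$ to both axes turns the graph of $\varphi$ into the graph of $H\circ\varphi\circ H^{-1}$, so we need a concave function in each conjugacy class. We use the classical description of these classes by fixed points and directions of motion (see, e.g., \citealp{ofarrell2004}), and include the argument.

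\begin{lemma}[Concave Conjugates]\label{lem:conjugate}
For every decreasing homeomorphism $\varphi$ of $\R$ there is an increasing homeomorphism $H$ of $\R$ such that $H\circ\varphi\circ H^{-1}$ is concave.
\end{lemma}
\begin{proof}
After conjugating by a translation, the unique fixed point of $\varphi$ is $0$. Then $\sigma\coloneqq\varphi\circ\varphi$ restricts to an increasing homeomorphism of $[0,\infty)$.

We first replace $\sigma$ by a smooth map. Let $J_1,J_2,\dots$ be the components, possibly finitely many or none, of the open set $\{y>0:\sigma(y)\ne y\}$. Choose $b_k\in C^2(\R)$ which vanishes outside $J_k$, has the strict sign of $\sigma(y)-y$ on $J_k$, and satisfies $|b_k|,|b_k'|,|b_k''|\le2^{-k-1}$. Put $\tilde\sigma(y)=y+\sum_kb_k(y)$. Then
\begin{align}\label{eq:sigma}
\tilde\sigma''\le\tfrac12\le\tilde\sigma',\qquad\tilde\sigma(0)=0,\qquad\tilde\sigma'(0)=1.
\end{align}
So $\tilde\sigma$ is an increasing homeomorphism of $[0,\infty)$. It has the same fixed points as $\sigma$ and moves the points of each $J_k$ in the same direction.

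Pick $y_k\in J_k$. The intervals between consecutive points of the orbit $(\sigma^j(y_k))_{j\in\mathbb Z}$ tile $J_k$, because $J_k$ contains no fixed point. The same holds for $\tilde\sigma$. Let $H_+$ map the interval between $y_k$ and $\sigma(y_k)$ affinely and increasingly onto the interval between $y_k$ and $\tilde\sigma(y_k)$. On the $j$-th tile define $H_+$ as $\tilde\sigma^j\circ H_+\circ\sigma^{-j}$, and on the fixed points as the identity. The result is an increasing bijection of $[0,\infty)$, hence a homeomorphism, and $H_+\circ\sigma=\tilde\sigma\circ H_+$.

Now define a decreasing homeomorphism of $\R$ by
\begin{align*}
\tilde\varphi(x)=\begin{cases}1-e^x,&x\ge0,\\ \tilde\sigma(\ln(1-x)),&x\le0.\end{cases}
\end{align*}
It satisfies $\tilde\varphi\circ\tilde\varphi=\tilde\sigma$ on $[0,\infty)$. For $x<0$ its derivative is $-e^{-y}\tilde\sigma'(y)$, where $y=\ln(1-x)$. By \eqref{eq:sigma} this is non-decreasing in $y$, hence non-increasing in $x$. For $x>0$ the derivative is $-e^x$, and both one-sided derivatives at $0$ equal $-1$. So $\tilde\varphi$ is concave.

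Finally, let $H=H_+$ on $[0,\infty)$ and $H=\tilde\varphi\circ H_+\circ\varphi^{-1}$ on $(-\infty,0]$. This is an increasing homeomorphism of $\R$. For $x\ge0$ we have $H(\varphi(x))=\tilde\varphi(H(x))$ by definition. For $x=\varphi(y)\le0$ we have
\begin{align*}
H(\varphi(x))=H_+(\sigma(y))=\tilde\varphi\big(\tilde\varphi(H_+(y))\big)=\tilde\varphi(H(x)).
\end{align*}
Hence $H\circ\varphi\circ H^{-1}=\tilde\varphi$.
\end{proof}

\begin{theorem}[Topological Criterion]\label{thm:binary}
A game with two outcomes is quasi-mixable if and only if its frontier is connected.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. Suppose that the frontier is connected, and let $C\subset[0,1]^2$ be the image of $S$ under $x\mapsto e^{-x}$. The maximal points of $C$ are pairwise incomparable, so they form the graph of a strictly decreasing function $\varphi$. Its domain and range are intervals, by connectedness, so $\varphi$ is continuous. The domain is compact, since the graph contains both lexicographic maxima of $C$.

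Extend $\varphi$ to $\R$ with slope $-1$, and take $H$ from Lemma~\ref{lem:conjugate}. Conjugation by an increasing affine map preserves concavity, so we may assume that $H(0)=0$ and $H(1)=1$. Then $f(x)\coloneqq H(e^{-x})$ is a weighting profile. The set $f(S)=H(C)$ is the downward closure in $[0,1]^2$ of the graph of a concave function on an interval. It is therefore convex.
\end{proof}

Consequently, a game with any number of outcomes is pairwise connected exactly when each of its binary sections is quasi-mixable.

\section{A lower bound for all quasi-sums}\label{sec:lower}

Large factors are easy to obtain from disconnected games. If the only loss vectors are the $K$ unit vectors, they form a $(u,c)$-obstruction for every $u$ and every $c\in[1,K)$. We now obtain nearly the same factor from games in which any two losses can be traded against each other continuously.

\begin{definition}[Trade-off Game]
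Let $X=\prod_{\omega}[0,B_\omega]$ with $0<B_\omega<\infty$. Let $G\colon X\to\R$ be continuous and strictly increasing in each coordinate, with $G(0)<0\le G(B_1,\dots,B_K)$. The \emph{trade-off game} of $G$ has
\begin{align*}
\Gamma=\{\gamma\in X : G(\gamma)\ge0\},\qquad\lambda(\omega,\gamma)=\gamma_\omega.
\end{align*}
\end{definition}

Such games are bounded, and they are regular in the sense of \citet[Definition 6.1]{cdw2024}.

\begin{lemma}\label{lem:tradeoff}
Every trade-off game is pairwise connected.
\end{lemma}
\begin{proof}
A vector $x$ lies in $S$ if and only if $G\big((\min\{x_\omega,B_\omega\})_\omega\big)\ge0$. So the frontier of a binary section is the set of minimal points of $\{\Phi\ge0\}$, where $\Phi$ is continuous and strictly increasing in both variables on a rectangle $[0,B_i]\times[0,B_j]$. If $\Phi(0,0)\ge0$, the frontier is a point. Otherwise it is $\{\Phi=0\}$. This is the graph of a function on the interval $\{s:\Phi(s,0)\le0\le\Phi(s,B_j)\}$. The graph is compact, so the function is continuous.
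\end{proof}

\subsection{One game against every generator}

\begin{theorem}[Lower Bound for All Quasi-Sums]\label{thm:lower}
Let $n\ge2$ and $m\ge1$, and put
\begin{align*}
K=n+m+1,\qquad L=\binom{n+m}{n},\qquad c=n^{1-2/L}.
\end{align*}
There is a trade-off game with $K$ outcomes and piecewise linear $G$ in which, for every generator $u$, some $n$ predictions form a $(u,c)$-obstruction. In particular, $c(f)>c$ for every weighting profile $f$, and under every quasi-sum $n$ constant experts force \eqref{eq:forced} on every learner.
\end{theorem}

The game has $L$ corners. The last loss slides each of them through an interval of levels of length $1/L$, and these intervals cover $[0,1]$. Which corner is active is decided by which $m$ of the other outcomes carry the maximal loss.

\begin{proof}
\emph{The game.} Since $L\ge3$, we have $2/L>1/(L-1)$. Fix an integer $r\ge1$ with
\begin{align}\label{eq:r}
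1+n^{1-r}\le n^{2/L-1/(L-1)},
\end{align}
and put $\varepsilon=1/(rL^2)$. Let $I_1,\dots,I_L$ be the $n$-element subsets of $[K-1]$. On $X=[0,2]^{K-1}\times[0,1]$ define $G=\max_{\ell\in[L]}G_\ell$, where
\begin{align*}
G_\ell(x)=(1-\varepsilon)\max_{i\in I_\ell}x_i+\frac\varepsilon n\sum_{i\in I_\ell}x_i+3\sum_{j\in[K-1]\setminus I_\ell}(x_j-2)+\frac{x_K-\ell}{L}.
\end{align*}
Each $G_\ell$ is strictly increasing in every coordinate, and hence so is $G$. Also $G(0)<0$ and $G(2,\dots,2,1)=2$. This defines a trade-off game which does not depend on $u$.

\emph{The slowest scale of the generator.} Fix a generator $u$, and let
\begin{align*}
D\coloneqq\max\{b-a : 0\le a\le b\le1,\ u(b)\le n\,u(a)\}.
\end{align*}
The maximum exists by compactness and is positive by continuity. For $s\in(D,1]$ and $a\in[0,s-D)$ we have $u(s)>n\,u(a)$. Letting $a\uparrow s-D$, and using $u(0)=0$ when $s\le D$, we obtain
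\begin{align}\label{eq:drop}
u(\max\{0,s-D\})\le u(s)/n\qquad\text{for all }s\in[0,1].
\end{align}
Take an interval $[a,b]$ attaining $D$. Then $u(a)>0$. Cut $[a,b]$ into $L-1$ equal pieces. The ratios by which $u$ grows across the pieces have product at most $n$, so one piece $[z_-,z_+]$ satisfies
\begin{align}\label{eq:piece}
z_+-z_-=\frac{D}{L-1},\qquad u(z_+)\le n^{1/(L-1)}\,u(z_-).
\end{align}
Put $z=z_+-D/L^2$. Since $\frac1{L-1}-\frac1{L^2}>\frac1L$, we have
\begin{align}\label{eq:room}
z-z_->D/L.
\end{align}
In particular $z\in(0,1]$. So we can write $z=(\ell-\tau)/L$ with $\ell\in[L]$ and $\tau\in[0,1)$.

\emph{The experts.} Let $z_0=\max\{0,z_+-rD\}$. Applying \eqref{eq:drop} $r$ times gives $u(z_0)\le n^{-r}u(z_+)$. For each $\theta\in I_\ell$ define $\xi(\theta)\in X$ by
\begin{align*}
\xi(\theta)_\omega=\begin{cases}z_+,&\omega=\theta,\\ z_0,&\omega\in I_\ell\setminus\{\theta\},\\ 2,&\omega\in[K-1]\setminus I_\ell,\\ \tau,&\omega=K.\end{cases}
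\end{align*}
These $n$ vectors belong to $\Gamma$, because
\begin{align*}
G_\ell(\xi(\theta))\ge(1-\varepsilon)z_++\varepsilon(z_+-rD)-z=0.
\end{align*}

\emph{No prediction matches them.} Suppose that $\gamma\in X$ satisfies the inequalities \eqref{eq:match}. For $i\in I_\ell$, \eqref{eq:r} and \eqref{eq:piece} give
\begin{align*}
u(\gamma_i)\le\frac cn\big(u(z_+)+(n-1)u(z_0)\big)\le n^{-2/L}(1+n^{1-r})\,u(z_+)\le u(z_-).
\end{align*}
So $\gamma_i\le z_-\le1$. For the last outcome we have $u(\gamma_K)\le c\,u(\tau)\le n\,u(\tau)$. Since $\gamma_K\le1$, the definition of $D$ gives $\gamma_K\le\tau+D$. By \eqref{eq:room},
\begin{align*}
G_\ell(\gamma)\le z_-+\frac{\tau+D-\ell}{L}=z_--z+\frac DL<0.
\end{align*}
For $\ell'\ne\ell$ there is some $i\in I_\ell\setminus I_{\ell'}$, and therefore
\begin{align*}
G_{\ell'}(\gamma)\le2+3(\gamma_i-2)\le-1.
\end{align*}
Thus $G(\gamma)<0$ and $\gamma\notin\Gamma$. The remaining claims follow from Lemma~\ref{lem:obstruction}.
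\end{proof}

\subsection{Optimality of the lower bound}
We compare Theorem~\ref{thm:lower} with two elementary upper bounds which hold for every generator, including that of the plain sum.

\begin{corollary}[Optimality in Outcomes and in Experts]\label{cor:optimal}
\leavevmode
\begin{enumerate}[(a)]
\item Every bounded game with $K$ outcomes has $\inf_\eta c(e^{-\eta u})\le K$ for every $u$. For each $K\ge5$, some bounded pairwise connected game with $K$ outcomes has
\begin{align*}
\inf_fc(f)\ge K-3-\frac{4\ln(K-3)}{K}>K-4.
\end{align*}
\item In every game with $\lambda\le B$ and for every $u$, following the leader among $n$ experts guarantees $\LL^u_T(\learner)\le n\min_\theta\LL^u_T(\theta)+n\,u(B)$. For each $n\ge2$ and $c\in[1,n)$, there is a bounded pairwise connected game in which, for every $u$, some $n$ constant experts force \eqref{eq:forced} on every learner.
\end{enumerate}
\end{corollary}
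\begin{proof}
(a) Let $c>K$ and draw $\gamma$ from $P$. By Markov's inequality, each of the $K$ inequalities in \eqref{eq:mean} fails with probability at most $1/c$. So some $\gamma$ satisfies all of them, and Lemma~\ref{lem:bounded}(a) gives the upper bound.

For the lower bound, use Theorem~\ref{thm:lower} and Lemma~\ref{lem:tradeoff} with $m=2$ and $n=K-3$. Then $L=(n+1)(n+2)/2\ge nK/2$, so
\begin{align*}
n^{1-2/L}\ge n-\frac{2n\ln n}{L}\ge n-\frac{4\ln n}{K}.
\end{align*}
By concavity of the logarithm, $4\ln n\le4\ln4+n-4<K$.

(b) The leader is an expert with the smallest total so far. The learner's total over the rounds in which it follows $\theta$ is at most the total of $\theta$ up to the last such round. Just before that round $\theta$ was the leader, so this total is at most $\min_{\theta'}\LL^u_T(\theta')+u(B)$. Summing over $\theta$ gives the upper bound. For the lower bound, choose $m$ so large that $n^{1-2/L}\ge c$.
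\end{proof}

\section{How smoothness changes the answer}\label{sec:smooth}

The function $G$ of Theorem~\ref{thm:lower} is Lipschitz but not differentiable. We now show that one continuous derivative removes the large factor, and that slightly more is needed to remove the linear regret.

\subsection{Risk aversion repairs smooth games}

\begin{theorem}[Smooth Trade-offs]\label{thm:smooth}
Consider a trade-off game in which $G$ is continuously differentiable on $X$, with positive partial derivatives.
\begin{enumerate}[(a)]
\item We have $\inf_fc(f)=1$.
\item If $\nabla G$ is Lipschitz, the game is quasi-mixable.
\end{enumerate}
\end{theorem}
\begin{proof}
By compactness, all partial derivatives lie in an interval $[\alpha,\beta]$ with $\alpha>0$. We use $u(x)=e^{Mx}-1$ with $M$ large.

(a) Fix $c>1$ and put $\nu=(c-1)/(c+1)$ and $R=(K\beta/\alpha)^2$. By uniform continuity, choose $M$ so large that each partial derivative varies by at most $\alpha\nu e^{-R}$ between points at sup-distance at most $R/M$.

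Given $P$, let $\mu_i=\int u(x_i)\,dP(x)$ and $y_i=\min\{B_i,u^{-1}(c\mu_i)\}$. By Lemma~\ref{lem:bounded}(a), it suffices to show that $y\in\Gamma$. Suppose instead that $G(y)<0$, and let $q=\nabla G(y)$. For $x\in\Gamma$ put $s_i=M(x_i-y_i)$ and $Z_i=e^{s_i}-1$. We claim that
\begin{align}\label{eq:Z}
\sum_i\big(q_iZ_i+\alpha\nu|Z_i|\big)>0.
\end{align}
This is clear if $\sum_iq_iZ_i>0$. Otherwise, since every $Z_j>-1$, we have $s_i\le Z_i\le K\beta/\alpha$ for all $i$. As $G(x)>G(y)$, the mean value theorem gives $\sum_iq_i's_i>0$, where $q'$ is the gradient at a point between $x$ and $y$. Together with the upper bound on the $s_i$, this implies $|s_i|\le R$ for all $i$. Hence $|q_i'-q_i|\le\alpha\nu e^{-R}$ and $|s_i|\le e^R|Z_i|$. It follows that $q_i's_i\le q_iZ_i+\alpha\nu|Z_i|$, which proves \eqref{eq:Z}.

On the other hand, $\int Z_i\,dP\le-\nu\int|Z_i|\,dP$ for every $i$. If $y_i=B_i$, this holds because $Z_i\le0$. Otherwise $Z_i=e^{-My_i}(u(x_i)-c\mu_i)$, and $u(x_i)-c\mu_i$ has mean $-(c-1)\mu_i$ and absolute mean at most $(c+1)\mu_i$. Since $q_i\ge\alpha$, the left side of \eqref{eq:Z} has a non-positive integral. This is a contradiction.

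(b) Let $\Lambda$ be a Euclidean Lipschitz constant of $\nabla G$, and take $M>\Lambda/\alpha$. For distinct $x^0,x^1\in\Gamma$ consider the path
\begin{align*}
x(s)=u^{-1}\big((1-s)u(x^0)+s\,u(x^1)\big)\in X,\qquad s\in[0,1].
\end{align*}
Since $e^{Mx_i(s)}$ is affine in $s$, we have $\ddot x_i=-M\dot x_i^2$, and $\dot x$ never vanishes. At an interior critical point $s$ of $G(x(\cdot))$, Taylor's formula gives
\begin{align*}
G(x(s+h))-G(x(s))\le\tfrac12(\Lambda-M\alpha)\,|\dot x(s)|^2h^2+o(h^2).
\end{align*}
So $G(x(\cdot))$ has no interior minimum, and $G(x(1/2))\ge0$. Thus no two predictions form a $(u,1)$-obstruction, and Lemma~\ref{lem:bounded}(b) applies.
\end{proof}

\begin{remark}
The function $G$ of Theorem~\ref{thm:lower} is a maximum of affine functions with positive coefficients. Replacing the maximum by a log-sum-exp approximates $G$ uniformly by functions whose games are quasi-mixable. So $\inf_fc(f)$ can jump from $1$ to more than $K-4$ in the limit. This is why the proof of Theorem~\ref{thm:lower} has to work at a scale $D$ determined by the generator.
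\end{remark}

\subsection{Three outcomes and a rough gradient}
A generator can be very irregular. The next lemma avoids any pointwise use of its derivatives by averaging over the position of the corner.

\begin{lemma}\label{lem:average}
Let $v$ be continuous and strictly increasing near a compact interval $J$ of positive length. Let $\delta=\delta(h)$ satisfy $\delta\to0$ and $\delta/h^2\to\infty$ as $h\downarrow0$. Then for every sufficiently small $h>0$ there is $z\in J$ with
\begin{align*}
v(z+h-\delta)+v(z-h-\delta)<2v(z).
\end{align*}
\end{lemma}
\begin{proof}
Take a smooth, non-negative, non-zero function $\chi$ supported in the interior of $J$. The function
\begin{align*}
V(s)=\int\chi(z)v(z+s)\,dz=\int\chi(z-s)v(z)\,dz
\end{align*}
is smooth near $0$, and $V'(0)=\int\chi\,dv>0$. Hence
\begin{align*}
V(h-\delta)+V(-h-\delta)-2V(0)=-2\delta V'(0)+O(h^2+\delta^2)<0
\end{align*}
for small $h$. The corresponding integrand is therefore negative somewhere on $J$.
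\end{proof}

\begin{theorem}[Sharpness of the Lipschitz Condition]\label{thm:rough}
Let $\rho\in C^1([-1,1])$ be even, with $\rho(0)=0$, $|\rho'|\le1/2$, and $\rho(h)/h^2\to\infty$ as $h\to0$. In the trade-off game on $[0,1]^3$ with
\begin{align*}
G(x)=x_1+x_2+x_3+\rho(x_1-x_2)-1,
\end{align*}
every generator $u$ has a $(u,1)$-obstruction consisting of two predictions.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:average} with $v=u$, $J=[1/8,1/4]$ and $\delta=\rho(2h)/2$. For small $h$ and the resulting $z$, the two vectors
\begin{align*}
(z\pm h-\delta,\ z\mp h-\delta,\ 1-2z)
\end{align*}
lie in $[0,1]^3$ and satisfy $G=0$. If $\gamma$ satisfies \eqref{eq:match} for them with $c=1$, then $\gamma_1,\gamma_2<z$ and $\gamma_3\le1-2z$. Hence $G(\gamma)<G(z,z,1-2z)=0$.
\end{proof}

Let $w$ be any concave modulus of continuity with $w(s)/s\to\infty$ as $s\downarrow0$. Then $\rho(h)=\int_0^{|h|}\min\{w(s),1/2\}\,ds$ is admissible, and $\nabla G$ has modulus $O(w)$. So the Lipschitz condition in Theorem~\ref{thm:smooth}(b) cannot be replaced by any weaker modulus. In these games $\inf_fc(f)=1$ is not attained. By Lemma~\ref{lem:tradeoff}, they also show that pairwise connectedness ceases to be sufficient at $K=3$.

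\subsection{Perturbing the log-loss}
The same effect occurs in probability forecasting, arbitrarily close to the standard example of a mixable game.

\begin{corollary}
Let $\Gamma$ be the probability simplex on three outcomes, let $0<\varepsilon\le1/2$, and put
\begin{align*}
\lambda(1,\gamma)&=-\ln\gamma_1,\qquad\lambda(2,\gamma)=-\ln\gamma_2,\\
\lambda(3,\gamma)&=-\ln\gamma_3+\varepsilon\big(1-|\gamma_1-\gamma_2|^{3/2}\big).
\end{align*}
Under every quasi-sum, two constant experts force linear regret on every learner.
\end{corollary}
\begin{proof}
Fix $u$. Apply Lemma~\ref{lem:average} with $v(z)=u(-\ln(-z))$, $J=[-1/4,-1/8]$ and $\delta=\varepsilon(2h)^{3/2}/8$. For small $h$ and the resulting $z$, put $p=-z$ and let the experts predict
\begin{align*}
(p+\delta\pm h,\ p+\delta\mp h,\ 1-2p-2\delta).
\end{align*}
We may assume that $1-2p-2\delta\ge1/4$. On the third outcome both experts then lose
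\begin{align*}
-\ln(1-2p-2\delta)+\varepsilon-8\delta\le-\ln(1-2p)+\varepsilon=\lambda\big(3,(p,p,1-2p)\big).
\end{align*}
If $\gamma$ satisfies \eqref{eq:match} with $c=1$ on the first two outcomes, then $\gamma_1,\gamma_2>p$. As a function of $(\gamma_1,\gamma_2)$, the third loss has partial derivatives at least $1-3\varepsilon/2>0$ wherever it is finite. So $\lambda(3,\gamma)>\lambda(3,(p,p,1-2p))$, and \eqref{eq:match} fails on the third outcome. Lemma~\ref{lem:obstruction} concludes the proof.
\end{proof}

\section{Conclusion}

We have treated the quasi-sum as a free parameter of the Aggregating Algorithm and determined what this freedom is worth in the worst case. For two outcomes it reduces mixability to connectedness. For more outcomes it repairs every trade-off game with a positive Lipschitz gradient, and that degree of smoothness is sharp. Without differentiability, it may fail to improve the general factor $K$ by even $4$, although every binary section can be repaired on its own.

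Two questions remain open. We do not know the exact additive constant in Corollary~\ref{cor:optimal}(a). We also have no necessary and sufficient condition for quasi-mixability when $K\ge3$; by Theorem~\ref{thm:rough}, it would have to involve more than the connectedness of binary sections.

\subsection{Broader impact}
A generator expresses an attitude towards losses. Choosing it to obtain a better bound changes the objective, and the generator of Theorem~\ref{thm:binary} need not be convex or concave. Our positive results should be read with this in mind. The lower bounds apply whichever generator is preferred.

\end{document}
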